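# On the worst-case iteration count of the fast deterministic block Kaczmarz method for sparse linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**
The fast deterministic block Kaczmarz (FDBK) method, and the greedy block Kaczmarz (GBK) method with the same blocks, are studied for well-conditioned matrices with $m$ linearly independent unit rows, each non-orthogonal to a bounded number of others. Let $h$ be the least positive integer such that at most $h$ rows have an inner product of modulus greater than $h/m$ with another row. It is proved that every such matrix has a right-hand side on which both methods need $\Omega(h+\log m)$ iterations to halve the maximum residual or the squared error. For the maximum residual, a matching upper bound is proved for the GBK method, and for the FDBK method when $\|A\|_2$ is at most a constant less than $\sqrt2$. The value $\sqrt2$ is sharp. For matrices that differ from the identity in a fixed $3\times3$ block, the worst-case residual-halving count of the FDBK method has order $\log m$, $\sqrt m$ or $m$ according as $\|A\|_2$ is below, at or above $\sqrt2$, while that of the GBK method has order $\log m$.

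**Keywords** Consistent linear systems · Kaczmarz method · Greedy blocks · Lower bounds · Coherence

**Mathematics Subject Classification (2010)** 65F10 · 65F20 · 65F50 · 65Y20

## 1 Introduction

We ask how many iterations greedy block Kaczmarz methods need to approximate the least-norm solution $x_\star=A^\dagger b$ of a consistent system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has rows of unit length and $m\ge2$. The residual of an iterate $x_k$ is $r_k=b-Ax_k$.

A block Kaczmarz method [3] chooses a set $\tau_k$ of rows and takes the step

$$x_{k+1}=x_k+A_{\tau_k}^\dagger (r_k)_{\tau_k}.\tag{1.2}$$

Needell and Tropp [7] drew $\tau_k$ at random from a row paving, and Necoara [6] replaced the pseudoinverse by an extrapolated average of single-row projections. In the greedy block Kaczmarz (GBK) method of Niu and Zheng [8], the block depends on the residual. For unit rows, the greedy criterion of Bai and Wu [1] gives

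$$\tau_k=\Big\{i\ \Big|\ |r_k^{(i)}|^2\ge\tfrac12\Big(\|r_k\|_\infty^2+\tfrac1m\|r_k\|_2^2\Big)\Big\}.\tag{1.3}$$

Here the GBK method always means (1.2) with the blocks (1.3), which is the version tested in [2].

Chen and Huang [2] combined (1.3) with an update of the kind used in the Gaussian Kaczmarz method [4]. Their fast deterministic block Kaczmarz (FDBK) method is

$$x_{k+1}=x_k+\frac{\eta_k^Tr_k}{\|A^T\eta_k\|_2^2}A^T\eta_k,\qquad \eta_k=\sum_{i\in\tau_k}r_k^{(i)}e_i.\tag{1.4}$$

They proved a one-step estimate that depends on $\tau_k$ [2, Theorem 3.1], and deduced for $x_0\in\mathscr R(A^T)$ that

$$\|x_k-x_\star\|_2^2\le\Big(1-\frac{\lambda_{\min}(A^TA)}{\|A\|_F^2}\Big)^k\|x_0-x_\star\|_2^2,\tag{1.5}$$

where $\lambda_{\min}(A^TA)$ is the smallest nonzero eigenvalue. For a well-conditioned matrix with independent unit rows, (1.5) allows order $m$ iterations to halve the squared error, as does the bound for the single-row randomized method [11]. The experiments in [2] are often much faster, and there the FDBK method never needs more than about $2.3$ times as many iterations as the GBK method. This raises two questions. For which matrices can (1.5) be improved? How much can be lost by avoiding the pseudoinverse?

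The closest earlier results concern single-row methods. Nutini et al. [9] gave a multi-step upper bound for the maximum residual rule in terms of the orthogonality graph of the rows. Stich, Raj and Jaggi [10] constructed a dense quadratic on which steepest coordinate descent gains only a constant factor over random selection. Yu and Diakonikolas [13] gave tight bounds for the classical Kaczmarz method. Xiao, Yin and Zheng [12] remarked that the FDBK blocks may be small and proposed another threshold, for which they proved an upper bound. We know of no earlier lower bound for (1.3) that applies to each matrix of a broad class.

In this paper we treat well-conditioned matrices with independent unit rows, each non-orthogonal to a bounded number of others. We introduce an index $h(A)$, computed directly from the entries of $AA^T$, and prove the following statements about the worst right-hand side.

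- For every such matrix, both methods need $\Omega(h(A)+\log m)$ iterations to halve the maximum residual or the squared error. If a fixed fraction of the rows have a fixed correlation with some other row, the order $m$ in (1.5) is attained. This happens even for $m/2$ uncoupled copies of a non-orthogonal $2\times2$ system.
- For halving the maximum residual, the order $h(A)+\log m$ is exact for the GBK method. It is exact for the FDBK method when $\|A\|_2$ is at most a constant less than $\sqrt2$. For the squared error, the same holds up to a logarithmic factor.
- The value $\sqrt2$ cannot be increased. Beyond it, three non-orthogonal rows can force the FDBK method to take $\Omega(m)$ iterations per digit, while the GBK method halves the maximum residual in $O(\log m)$ iterations.

Section 2 defines the matrix class, the index and the iteration counts. Section 3 proves the lower and upper bounds, Section 4 gives the examples at and above $\sqrt2$, and Section 5 concludes.

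We write $[m]=\{1,\dots,m\}$, $u^{(i)}$ for an entry of a vector, $e_i$ for a coordinate vector, and $z_+=\max\{z,0\}$. Index sets as subscripts denote subvectors and submatrices. Put $G=AA^T$. Distinct rows $i,j$ are *neighbors* if $G_{ij}\ne0$, and distances between rows refer to this graph. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are positive and depend only on the parameters $d$ and $\lambda$ introduced below.

## 2 The two methods and the coherence index

For an integer $d\ge1$ and $\lambda\in(0,1]$, let $\mathcal A(d,\lambda)$ be the class of matrices with unit rows such that every row has at most $d$ neighbors and $G\succeq\lambda I$. Put $\Lambda=d+1$. Gershgorin's theorem and the $2\times2$ principal submatrices of $G$ give

$$\lambda I\preceq G\preceq\Lambda I,\qquad |G_{ij}|\le1-\lambda\quad(i\ne j).\tag{2.1}$$

Every $b$ is consistent, and a change of $x_0\in\mathscr R(A^T)$ amounts to a change of $b$. We therefore take $x_0=0$ and write the two methods together.

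---

**Algorithm 1** The FDBK and GBK methods for unit rows.

**Input:** $A$ and $b$. Set $x_0=0$ and $r_0=b$.

**for** $k=0,1,\dots$ while $r_k\ne0$ **do**

**Step 1:** Compute $M_k=\|r_k\|_\infty^2$, $\mu_k=\|r_k\|_2^2/m$ and $T_k=(M_k+\mu_k)/2$.

**Step 2:** Select $\tau_k=\{i\mid |r_k^{(i)}|^2\ge T_k\}$ and form $\eta_k$ as in (1.4).

**Step 3:** Define $y_k\in\mathbb R^m$, supported on $\tau_k$, by

$$y_k=\frac{\|\eta_k\|_2^2}{\eta_k^TG\eta_k}\,\eta_k\quad\text{(FDBK)},\qquad G_{\tau_k\tau_k}(y_k)_{\tau_k}=(r_k)_{\tau_k}\quad\text{(GBK)}.$$

**Step 4:** Set $x_{k+1}=x_k+A^Ty_k$ and $r_{k+1}=r_k-Gy_k$.

**end for**

---

Let $E_k=\|x_k-x_\star\|_2^2$. The worst-case iteration counts are

$$K(A)=\sup_{b\ne0}\min\{k\mid \|r_k\|_\infty\le\tfrac12\|b\|_\infty\},\qquad N(A)=\sup_{b\ne0}\min\{k\mid E_k\le\tfrac12E_0\}.$$

Subscripts $F$ and $G$ distinguish the FDBK and GBK methods. In the following properties, $A\in\mathcal A(d,\lambda)$.

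**Property 1** *For both methods,*

$$E_k=r_k^TG^{-1}r_k,\qquad E_k-E_{k+1}=y_k^T\eta_k\ge\frac{\|\eta_k\|_2^2}{\Lambda},\qquad \|y_k\|_2\le\frac{\|\eta_k\|_2}{\lambda}.$$

*If the rows in $\tau_k$ are mutually orthogonal, then $y_k=\eta_k$.*

*Proof* The first identity holds because $x_\star-x_k=A^TG^{-1}r_k$. Step 3 gives $y_k^TGy_k=y_k^Tr_k=y_k^T\eta_k$, so $E_k-E_{k+1}=2y_k^Tr_k-y_k^TGy_k=y_k^T\eta_k$. The remaining claims follow from Step 3 and (2.1). □

**Property 2** *For either method, $K=K(A)\le Cm$. For every $b$ and $\epsilon\in(0,\frac12]$, we have $E_k\le\epsilon E_0$ after at most $CK\log(2+m/(\epsilon K))$ iterations. In particular, $N(A)\le CK\log(2+m/K)$.*

*Proof* Since $M_k\le\|\eta_k\|_2^2$, Property 1 gives $\sum_kM_k\le\Lambda E_0$. So one of the first $u$ iterates has $M_k\le\Lambda E_0/u$. As $E_0\le mM_0/\lambda$, the choice $u=\lceil4\Lambda m/\lambda\rceil$ proves $K\le Cm$.

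Now take $u=K$. From any iterate, at most $K$ further steps divide $M_k$ by at least $4$. Within $(j+1)K$ steps we therefore reach $E_k\le mM_k/\lambda\le \Lambda mE_0/(\lambda K4^j)$. Since $E_k$ is nonincreasing, the claim follows. □

The *coherence* of row $i$ is $\chi_i=\max_{j\ne i}|G_{ij}|$. We define the *coherence index* by

$$h=h(A)=\min\big\{p\in[m]\ \big|\ \text{at most $p$ rows have }\chi_i>p/m\big\}.\tag{2.2}$$

This is a version of Hirsch's index [5] for the numbers $m\chi_i$.

**Property 3** *If at least $p$ rows have $\chi_i\ge\gamma$, then $h\ge\min\{p,\gamma m\}$. If $h\ge2$, then at least $h$ rows have $\chi_i>(h-1)/m$. Moreover,*

$$(h-1)^3/m^2\le\|G-I\|_F^2\le2dh.$$

*Proof* The first two claims follow from (2.2), and the second gives the left inequality. For the right one, $\|G-I\|_F^2\le d\sum_i\chi_i^2\le d(h+h^2/m)\le2dh$. □

## 3 Lower and upper bounds for the iteration counts

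We begin with a lower bound that holds for each matrix in the class.

**Theorem 3.1** *For every $A\in\mathcal A(d,\lambda)$, each of $K_F(A)$, $K_G(A)$, $N_F(A)$ and $N_G(A)$ is at least $c\,(h(A)+\log m)$.*

The main construction is a relay. Projecting onto one row raises the residual of a neighbor, and this residual becomes the next maximum. Its size is arranged so that the next threshold admits just one further row, far away in the graph, which repeats the process.

*Proof* All four counts are at least $1$. It suffices to bound them below by $ch$ and by $c\log m$ separately.

*The bound $ch$.* Put $J+1=\lfloor\lambda h/(40\Lambda^4)\rfloor$. We may assume $J\ge1$. Set

$$\gamma=\frac h{2m},\qquad \varepsilon=\frac{\lambda\gamma}4\le\frac18,\qquad\delta=\frac{5\Lambda}m,\qquad\theta_k=1-k\delta,$$

so that $(J+1)\delta\le\varepsilon$.

By Property 3, at least $h$ rows have coherence at least $\gamma$. A ball of radius $4$ contains at most $\Lambda^4$ rows, so we can choose such rows $i_0,\dots,i_J$ at mutual distance at least $5$. Let $j_k$ be a neighbor of $i_k$ with $|G_{i_kj_k}|\ge\gamma$. Let $\Omega_k$ consist of $i_k$, $j_k$ and their neighbors. These sets are disjoint, and each has at most $2\Lambda$ elements.

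Put $u_0=0$. For $1\le k\le J$, define $u_k$ by

$$u_k^2=\theta_{k-1}+\delta/2,\qquad G_{i_kj_k}u_k<0.$$

Then $1-\varepsilon<|u_k|<1+\varepsilon$. Given a positive number $S_k$ with $1\le S_k^2\le1+4\varepsilon$, define a vector $v_k$ supported on $\Omega_k$ by

$$v_k^{(i_k)}=u_k,\qquad v_k^{(j_k)}=S_k+G_{i_kj_k}u_k,\qquad v_k^{(l)}=\tfrac12(u_kG_{li_k}+S_kG_{lj_k})$$

for the other $l\in\Omega_k$. Let

$$v_k'=v_k-u_kGe_{i_k},\qquad v_k''=v_k'-S_kGe_{j_k}.$$

At $(i_k,j_k)$ the vector $v_k'$ has the entries $(0,S_k)$, and $v_k''$ has the entries $(-G_{i_kj_k}S_k,0)$. Their other entries on $\Omega_k$ have the form $\frac12(\pm u_kG_{li_k}\pm S_kG_{lj_k})$. We have

$$(1-\lambda)(1+2\varepsilon)\le1-\varepsilon,$$

and, for $k\ge1$,

$$0<S_k+G_{i_kj_k}u_k\le1+2\varepsilon-\gamma(1-\varepsilon)\le1-\varepsilon.$$

Together with (2.1), these inequalities prove the following fact.

(∗) Apart from the entry $u_k$ of $v_k$ and the entry $S_k$ of $v_k'$, all entries of $v_k$ (for $k\ge1$), $v_k'$ and $v_k''$ have modulus at most $1-\varepsilon$.

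We now choose the $S_k$ recursively. Start from $\hat\mu_{-1}=\hat\mu_0=1-3\varepsilon$, and set

$$S_k^2=2\theta_k-\hat\mu_{k-1},\qquad \hat\mu_{k+1}=\hat\mu_k+\frac{\|v_k''\|_2^2-\|v_k'\|_2^2+\|v_{k+1}'\|_2^2-\|v_{k+1}\|_2^2}m.$$

The quantities are determined in the order $S_0,S_1,\hat\mu_1,S_2,\hat\mu_2,\dots,S_J,\hat\mu_J$. Each increment of $\hat\mu$ comes from changing at most $2\Lambda$ entries whose squares lie in $[0,2]$. By induction,

$$|\hat\mu_{k+1}-\hat\mu_k|\le4\Lambda/m<\delta,\qquad 1-4\varepsilon\le\hat\mu_k\le1-2\varepsilon.\tag{3.1}$$

Since $1-\varepsilon\le\theta_k\le1$, this gives the required range $1\le S_k^2\le1+4\varepsilon$ at each stage. It also gives $S_k^2\ge\theta_k+\varepsilon$.

Let $z$ vanish on $\bigcup_k\Omega_k$ and equal a constant $\sigma\ge0$ elsewhere, and take

$$b=v_0'+\sum_{l=1}^Jv_l+z.$$

The sets $\Omega_k$ contain at most $2\varepsilon m/5$ rows in total. Thus $\|b\|_2^2/m\le\varepsilon$ when $\sigma=0$, and $\|b\|_2^2/m\ge(1-\varepsilon)^2$ when $\sigma^2=1-\varepsilon$. Choose $\sigma^2\in[0,1-\varepsilon]$ so that $\|b\|_2^2/m=\hat\mu_0$.

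We claim that, for both methods and $0\le k\le J$,

$$r_k=\sum_{l<k}v_l''+v_k'+\sum_{l>k}v_l+z.\tag{3.2}$$

This holds for $k=0$. If it holds for some $k<J$, then $\mu_k=\hat\mu_k$, and (∗) gives $M_k=S_k^2$. Hence $T_k=\theta_k+(\hat\mu_k-\hat\mu_{k-1})/2$, and by (3.1),

$$1-\varepsilon<\theta_k-\delta/2<T_k<\theta_k+\delta/2=u_{k+1}^2.$$

Also $u_l^2\le\theta_k-\delta/2$ for $l\ge k+2$. Therefore $\tau_k=\{j_k,i_{k+1}\}$. These two rows are orthogonal, so $y_k=\eta_k$, and (3.2) follows for $k+1$.

For $k\le J$ we now have $\|r_k\|_\infty\ge1>\frac12\|b\|_\infty$. Moreover, $E_0\ge m/(2\Lambda)$, and each of the $J$ steps lowers $E_k$ by at most $3$. Since $3J<m/(4\Lambda)$, we get $E_J>E_0/2$. All four counts are thus at least $J+1$.

*The bound $c\log m$.* Now put $J=\lfloor\frac12\log_4m\rfloor$. We may assume that $m$ is so large that

$$4\Lambda^2(J+1)\le m,\qquad\Lambda(J+1)/m<\lambda4^{-J}/2.$$

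Choose rows $i_0,\dots,i_J$ at mutual distance at least $3$. Set $b^{(i_k)}=(1+\lambda4^{-k})^{1/2}$, let $b$ vanish on the neighbors of these rows, and set all other entries equal to $1$.

Suppose that $k\le J$ and that the first $k$ blocks were $\{i_0\},\dots,\{i_{k-1}\}$. Then $r_k$ vanishes on those rows, has squared entries at most $(1-\lambda)^2(1+\lambda)\le1$ on their neighbors, and agrees with $b$ elsewhere. Thus $M_k=1+\lambda4^{-k}$ and $\mu_k>1-\lambda4^{-k}/2$. It follows that $T_k>1+\lambda4^{-k-1}$, and so $\tau_k=\{i_k\}$.

Again $\|r_k\|_\infty>\frac12\|b\|_\infty$ for $k\le J$. Also $E_0\ge m/(2\Lambda)$ and $E_0-E_J\le2J<m/(4\Lambda)$. This completes the proof. □

All comparisons with the thresholds in this proof are strict, so the same blocks occur for an open cone of right-hand sides. The bound also applies when (1.2) is computed by one or more CGLS steps from zero, since one such step is exact for an orthonormal block.

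We turn to the upper bounds.

**Theorem 3.2** *Let $A\in\mathcal A(d,\lambda)$, $h=h(A)$ and $\nu=\|A\|_2^2$. Then*

$$K_G(A)\le C(h+\log m),\tag{3.3}$$

$$K_F(A)\le C\Big(\frac h{2-\nu}+\log m\Big)\quad\text{if }\nu<2,\tag{3.4}$$

$$K_F(A)\le C\big(\sqrt{hm}+(\nu-2)_+m\big).\tag{3.5}$$

*Proof* In the three cases, let $h_*$ denote $h$, $h/(2-\nu)$ and $\sqrt{hm}+(\nu-2)_+m$, respectively. Since $\nu\ge1$ and $h\le m$, we have $h_*\ge h$.

Normalize $\|b\|_\infty=1$, and suppose that $\|r_k\|_\infty>\frac12$ for $0\le k<\bar k$. It suffices to prove $\bar k\le C(h_*+\log m)$. All sums over $k$ and all counts of selections refer to these $\bar k$ steps.

Put $t=h/m$, $H=\{i\mid\chi_i>t\}$ and $L=[m]\setminus H$, so that $|H|\le h$. Write

$$s_k=\|\eta_k\|_2^2,\qquad s_k^H=\|(\eta_k)_H\|_2^2,\qquad s_k^L=s_k-s_k^H.$$

Every selected entry has square at least $M_k/2>1/8$. Together with Property 1 and $E_0\le m/\lambda$, this gives

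$$|\tau_k|\le2s_k/M_k\le8s_k,\qquad\sum_ks_k\le Cm,\qquad\|r_k\|_2^2\le Cm\quad(k\le\bar k).\tag{3.6}$$

*Part 1: the rows of $H$ are seldom selected.* We show that

$$\sum_ks_k^H\le Ch_*.\tag{3.7}$$

Split $G=G_0+P$, where $G_0=G_{HH}\oplus I_L$. Then $G_0\succeq\lambda I$. Every row and column of $P$ has at most $d$ nonzero entries, each of modulus at most $t$, so $\|P\|_2\le dt$.

Let $y_k^0$ be defined by Step 3 with the same $\eta_k$, but with $G_0$ in place of $G$. Then $(y_k^0)_L=\omega_k(\eta_k)_L$, where

$$\omega_k=1\quad\text{(GBK)},\qquad \omega_k=\frac{s_k}{\eta_k^TG_0\eta_k}\in[\Lambda^{-1},\lambda^{-1}]\quad\text{(FDBK)}.$$

The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$, applied to principal submatrices or to Rayleigh quotients, gives $\|y_k-y_k^0\|_2\le dt\sqrt{s_k}/\lambda^2$. Also $\|Py_k\|_2\le dt\sqrt{s_k}/\lambda$. Each of these two vectors has at most $\Lambda|\tau_k|$ nonzero entries. By (3.6) and the Cauchy–Schwarz inequality,

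$$\|r_k\|_\infty\big(\|y_k-y_k^0\|_1+\|Py_k\|_1\big)\le Cts_k.\tag{3.8}$$

Now

$$(r_{k+1})_L=(r_k-\omega_k\eta_k)_L-(y_k-y_k^0+Py_k)_L,$$

and $\|r_k-\omega_k\eta_k\|_\infty\le C\|r_k\|_\infty$. Therefore

$$\|(r_k)_L\|_2^2-\|(r_{k+1})_L\|_2^2=(2\omega_k-\omega_k^2)s_k^L+O(ts_k).\tag{3.9}$$

Consider $\Phi_k=E_k-\|(r_k)_L\|_2^2$. Since $\|G^{-1}-G_0^{-1}\|_2\le dt/\lambda^2$, (3.6) gives

$$\Phi_k=(r_k)_H^TG_{HH}^{-1}(r_k)_H+O(h).$$

Thus $\Phi_0\le Ch$ and $\Phi_{\bar k}\ge-Ch$. By Property 1 and (3.9),

$$\Phi_k-\Phi_{k+1}=D_k+O(ts_k),\qquad D_k:=\eta_k^Ty_k^0-(2\omega_k-\omega_k^2)s_k^L.$$

Summation yields

$$\sum_kD_k\le Ch.\tag{3.10}$$

For the GBK method, $D_k=(\eta_k)_H^T(y_k^0)_H\ge s_k^H/\Lambda$, and (3.7) follows.

For the FDBK method, put $Q_k=(\eta_k)_H^TG_{HH}(\eta_k)_H\in[\lambda s_k^H,\nu s_k^H]$. Using $\omega_k(Q_k+s_k^L)=s_k$, we obtain

$$\begin{aligned}D_k=\omega_k(2s_k^H-\omega_kQ_k)&=\frac{\omega_k^2}{s_k}\big(s_k^HQ_k+s_k^L(2s_k^H-Q_k)\big)\\&\ge\frac{\omega_k^2s_k^H}{s_k}\big(\lambda s_k^H+(2-\nu)s_k^L\big).\end{aligned}\tag{3.11}$$

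If $\nu<2$, then $D_k\ge\lambda(2-\nu)s_k^H/\Lambda^2$, which proves (3.7) in the second case. For any $\nu$,

$$D_k\ge c\,(s_k^H)^2/s_k-C(\nu-2)_+s_k^H.$$

With $X=\sum_ks_k^H$, the Cauchy–Schwarz inequality, (3.6) and (3.10) give

$$X^2\le\Big(\sum_ks_k\Big)\sum_k\frac{(s_k^H)^2}{s_k}\le Cm\big(h+(\nu-2)_+X\big).$$

This proves (3.7) in the third case.

*Part 2: most rows are barely disturbed.* For $j\in L$,

$$r_{k+1}^{(j)}=r_k^{(j)}-\eta_k^{(j)}-\big[(y_k-\eta_k)^{(j)}+(Py_k)^{(j)}\big].\tag{3.12}$$

Define

$$V_j=\sum_k\big(|(y_k-\eta_k)^{(j)}|+|(Py_k)^{(j)}|\big).$$

We have $\|(\eta_k)_L\|_1\le3s_k^L$, and $|\omega_k-1|s_k^L\le\Lambda s_k^H$. The latter is trivial for the GBK method. For the FDBK method it follows from $\omega_k-1=(s_k^H-Q_k)/(Q_k+s_k^L)$. Hence (3.6)–(3.8) give

$$\sum_{j\in L}V_j\le C\sum_k(s_k^H+ts_k)\le Ch_*.\tag{3.13}$$

In (3.12), a selection of $j$ resets its residual to zero, apart from the bracketed term. A further selection requires a residual of modulus greater than $1/4$. So $j$ is selected at most $1+4V_j$ times.

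Call a row $j$ *quiet* if $j\in L$ and $V_j\le1/4$. By (3.12), a quiet row has the following properties:

- its residual always has modulus at most $5/4$;
- it is selected at most once, and afterwards its residual has modulus at most $1/4$;
- $\sum_k|y_k^{(j)}|\le3/2$.

A row of $L$ that is not quiet is selected at most $8V_j$ times, and the rows of $H$ are selected at most $8\sum_ks_k^H$ times in total. By (3.7) and (3.13), there are at most $Ch_*$ rows that are not quiet, and they account for at most $Ch_*$ selections.

Call a row *regular* if it and all its neighbors are quiet. At most $Ch_*$ rows are not regular. The quiet ones among them are selected at most once each, so all of them together account for at most $Ch_*$ selections.

Over any interval in which a regular row $j$ is not selected, its residual changes by at most $\frac32dt$, because $|G_{ji}|\le t$ for every neighbor $i$. Its squared residual therefore changes by at most $4dt$.

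*Part 3: counting the remaining steps.* Let $k_0<\dots<k_J$ be the steps whose blocks consist of regular rows. There are at most $Ch_*$ other steps, so it remains to bound $J$. Put

$$p_i=\frac1m\sum_{k<k_i}|\tau_k|,\qquad g_i=M_{k_i}-\mu_{k_i}.$$

Then $i/m\le p_i\le C$. The maximum at step $k_i$ is attained at a quiet row, so $g_i\le M_{k_i}<2$.

A row attaining the maximum at step $k_{i+1}$ is regular and has not been selected before. Its squared residual at step $k_i$ was therefore less than $T_{k_i}$, and so

$$M_{k_{i+1}}\le T_{k_i}+4dt.$$

The vectors $r_{k_i}$ and $r_{k_{i+1}}$ differ in at most $\Lambda m(p_{i+1}-p_i)$ entries. Hence $\mu_{k_i}-\mu_{k_{i+1}}\le2\Lambda(p_{i+1}-p_i)$. Since $T_{k_i}-\mu_{k_i}=g_i/2$, we obtain

$$g_{i+1}\le\tfrac12g_i+2\Lambda(p_{i+1}-p_i)+4dt.\tag{3.14}$$

On the other hand, at least $mp_i-Ch_*$ quiet rows have been selected before step $k_i$. Their squared residuals are at most $1/16$, whereas $M_{k_i}>1/4$. Thus

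$$g_i=\frac1m\sum_j\big(M_{k_i}-|r_{k_i}^{(j)}|^2\big)\ge\frac3{16}\Big(p_i-\frac{Ch_*}m\Big).\tag{3.15}$$

Let $\ell$ be the least integer with $2\Lambda2^{-\ell}\le1/16$. Iterate (3.14), and separate the last $\ell$ increments of $p$ from the earlier ones. For $i\ge\ell$ this gives

$$g_i\le2^{1-i}+8dt+2\Lambda(p_i-p_{i-\ell})+p_i/16.$$

Combining this with (3.15), we get

$$p_i/8\le2\Lambda(p_i-p_{i-\ell})+2^{1-i}+Ch_*/m.$$

Take $i_*=\lceil C'(h_*+\log m)\rceil$, with $C'=C'(d,\lambda)$ large enough. For $i\ge i_*$, the last two terms add up to at most $i/(16m)\le p_i/16$. Consequently,

$$p_{i-\ell}\le\Big(1-\frac1{32\Lambda}\Big)p_i,\qquad i_*\le i\le J.$$

Since $1/m\le p_i\le C$ for $i\ge1$, this geometric growth forces $J\le i_*+C\log m$. The proof is complete. □

The two theorems show how far the order in (1.5) can be improved on this class.

**Corollary 3.1** *Let $A\in\mathcal A(d,\lambda)$.*

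1. *$K_G(A)=\Theta(h(A)+\log m)$. If $\|A\|_2^2\le2-\lambda$, then also $K_F(A)=\Theta(h(A)+\log m)$. This condition holds whenever the neighbor graph is bipartite.*
2. *If at least $\gamma m$ rows have coherence at least $\gamma>0$, then all four counts are $\Theta(m)$, with constants that also depend on $\gamma$.*
3. *Along any sequence in $\mathcal A(d,\lambda)$ with $m\to\infty$,*
$$N_G(A)=o(m)\iff\|AA^T-I\|_F^2=o(m).$$
*For $N_F$, the forward implication always holds, and the converse holds if $\limsup\|A\|_2^2\le2$.*

*Proof* The estimates in the first statement combine Theorems 3.1 and 3.2. For a bipartite graph, a diagonal sign change turns $G-I$ into $I-G$, so $\|G\|_2\le2-\lambda$. The second statement follows from Theorem 3.1 and Properties 2 and 3.

For the third, Property 3 shows that $\|G-I\|_F^2=o(m)$ is equivalent to $h=o(m)$. Theorem 3.1 gives the forward implications. The converses follow from (3.3), (3.5) and Property 2. □

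The second statement covers the row-normalized matrix $\operatorname{tridiag}(-1,4,-1)$. It also covers $I_p\otimes B$ for every fixed $B$ with independent unit rows that are not all mutually orthogonal. Thus solving $p$ copies of one small system simultaneously takes $\Theta(p)$ iterations in the worst case.

## 4 Examples at and above the critical norm

We now show that the dependence on $\|A\|_2$ in Theorem 3.2 is real. For $1<q<3$, let $B_q$ be a $3\times3$ matrix whose unit rows have pairwise inner products $(q-1)/2$, and put

$$A_q=\begin{pmatrix}B_q&0\\0&I_{m-3}\end{pmatrix}.$$

The matrix $B_qB_q^T$ has the eigenvalue $q$, with eigenvector $(1,1,1)^T$, and the double eigenvalue $(3-q)/2$. Hence

$$A_q\in\mathcal A\big(2,(3-q)/2\big),\qquad\|A_q\|_2^2=q,\qquad h(A_q)\le3.$$

The value $q=2$ corresponds to three rows at mutual angles of $60^\circ$.

**Theorem 4.1** *Fix $q\in(1,3)$. As $m\to\infty$, we have $K_G(A_q)=\Theta(\log m)$ and*

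$$K_F(A_q)=\begin{cases}\Theta(\log m),&q<2,\\ \Theta(\sqrt m),&q=2,\\ \Theta(m),&q>2,\end{cases}$$

*with constants depending on $q$. The lower bounds also hold for $N_F(A_q)$.*

If $q$ may vary slightly with $m$, the slow convergence continues for all $k$.

**Theorem 4.2** *For every $\delta>0$ there is $C_\delta$ such that, for all sufficiently large $m$, there exist $q\in(2,\min\{2+\delta,8/3\})$ and $b\ne0$ for which the FDBK iterates for $A_qx=b$ satisfy*

$$\|x_k-x_\star\|_2=\rho^k\|x_\star\|_2\quad\text{for all }k\ge0,\qquad\text{where }\rho\ge1-C_\delta/m.$$

*On the same matrix, for every right-hand side and every $\epsilon\in(0,\frac12]$, the GBK method reaches $E_k\le\epsilon E_0$ within $C\log m\,\log(m/\epsilon)$ iterations, with an absolute constant $C$.*

In both examples, each block contains the first three rows and a few rows of the identity. The latter push the common step size up to almost $2/q$. The first three residuals then change sign with almost no decrease, and they keep the threshold high. The other residuals form a geometric profile, a device used for steepest coordinate descent in [10].

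For a positive integer $\ell$ and $\rho,\beta\in(0,1)$, define

$$q=\frac{1+\rho}{1-\beta},\qquad S=\Big(\frac{\ell\beta}{3\rho}\Big)^{1/2},\qquad W=\frac{\ell(1-\beta^2)}{1-\rho^2},\qquad F=S^2+\frac{3S^2+W}m.\tag{4.1}$$

**Lemma 4.1** *Suppose that $q<3$, $S\ge1$ and $F=1+\rho$. Let the residual be $(\pm S(1,1,1),w^T)^T$, where $\|w\|_2^2=W$, exactly $\ell$ entries of $w$ equal $1$, and the others lie in $[0,\rho]$. Then one FDBK step for $A_q$ multiplies the first three entries by $-\rho$, multiplies those $\ell$ entries by $\beta$, and leaves the rest unchanged. Both $\|w\|_2^2$ and the squared error are multiplied by $\rho^2$.*

*Proof* The threshold is $F/2=(1+\rho)/2\in(\rho^2,1)$. So the block consists of the first three rows and the $\ell$ rows with residual $1$. By (4.1),

$$(1-\beta)(3qS^2+\ell)=3S^2(1+\rho)+\ell-\ell\beta=3S^2+\ell.$$

The step size in Step 3 is therefore $1-\beta$. The two multipliers are $1-(1-\beta)q=-\rho$ and $\beta$. The new value of $\|w\|_2^2$ is $W-\ell(1-\beta^2)=\rho^2W$. The squared error before the step is $3S^2/q+W$, and both of its terms are multiplied by $\rho^2$. □

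*Proof of Theorem 4.1* Theorems 3.1 and 3.2 give everything except the lower bounds for $q\ge2$. For these, put $\beta=1-(1+\rho)/q$. We first find $\ell$ and $\rho$ such that, for large $m$,

$$F=1+\rho,\qquad S^2\ge3/2,\qquad0<\beta\le1/2.\tag{4.2}$$

If $q=2$, take $\ell=\lceil\sqrt m\rceil$ and $\rho=1-\xi/\sqrt m$. Uniformly for $\xi\in[11,12]$,

$$\beta\to0,\qquad S^2\to\frac\xi6,\qquad F\to\frac\xi6+\frac1{2\xi}.$$

The last limit is less than $2$ at $\xi=11$ and greater than $2$ at $\xi=12$. The intermediate value theorem gives (4.2).

If $q>2$, put $\beta_0=1-2/q\in(0,1/3)$. Fix an integer $\ell$ with $3/2<\ell\beta_0/3<2$, and take $\rho=1-\xi/m$. Uniformly for $\xi$ in compact subsets of $(0,\infty)$,

$$\beta\to\beta_0,\qquad S^2\to\frac{\ell\beta_0}3,\qquad F\to\frac{\ell\beta_0}3+\frac{\ell(1-\beta_0^2)}{2\xi}.$$

The last limit is greater than $2$ for small $\xi$ and less than $2$ for large $\xi$. So (4.2) again has a solution, with $\xi$ in a fixed compact interval.

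Let $p$ be the largest integer with $\rho^{2p}\ge3/4$. It has order $\sqrt m$ in the first case and order $m$ in the second. We build $w\in\mathbb R^{m-3}$ from $p$ groups of $\ell$ entries, with the values $1,\rho,\dots,\rho^{p-1}$. The squared norm of these groups is

$$W_1=W\,\frac{1-\rho^{2p}}{1-\beta^2}\le\frac W3.$$

By (4.2), $W\le m/2$. Every entry of the groups has square at least $3/4$, so $\ell p\le2m/9$. For large $m$, at least $m/2$ entries of $w$ remain. Give them a common nonnegative value so that $\|w\|_2^2=W$. Since $0\le W-W_1\le\rho^{2p}W$, that value is at most $\rho^p$.

Take $b=(S,S,S,w^T)^T$. We show by induction that $\rho^{-k}r_k$ satisfies the hypotheses of Lemma 4.1 for $k<p$. After $k$ steps and rescaling, the group with initial value $\rho^k$ has the value $1$, and the later groups have values at most $\rho$. Since $\beta\le\rho^p$, the earlier groups and the remaining entries are at most $\rho^{p-k}\le\rho$. The lemma supplies the conditions on the norm and on the first three entries.

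Consequently, for $k\le p$,

$$\|r_k\|_\infty\ge\rho^k\|b\|_\infty>\tfrac12\|b\|_\infty,\qquad E_k=\rho^{2k}E_0\ge\tfrac34E_0.$$

Thus $K_F(A_q)$ and $N_F(A_q)$ both exceed $p$. □

*Proof of Theorem 4.2* Fix an integer $\ell\ge24$ with $2/(1-6/\ell)\le2+\delta$, and put $p=\lfloor(m-3)/\ell\rfloor$. For $\beta\in[3/\ell,6/\ell]$, let $\rho=\beta^{1/p}$ and define $q,S,W,F$ by (4.1). Then $S\ge1$, and $2<q<\min\{2+\delta,8/3\}$ for large $m$. Uniformly in $\beta$,

$$\rho\to1,\qquad F\to\frac{\ell\beta}3+\frac{1-\beta^2}{2\ln(1/\beta)}.$$

The second summand lies in $(0,1)$. So the limit is less than $2$ at $\beta=3/\ell$ and greater than $2$ at $\beta=6/\ell$. For large $m$, we can therefore choose $\beta$ with $F=1+\rho$.

Let $w$ contain $\ell$ copies of each of $1,\rho,\dots,\rho^{p-1}$, padded with zeros, and take $b=(S,S,S,w^T)^T$. Since $\rho^p=\beta$, we have $\|w\|_2^2=W$. By Lemma 4.1, $r_1/\rho$ is obtained from $b$ by changing the sign of the first three entries and permuting the groups cyclically. The lemma therefore applies at every step, and $E_k=\rho^{2k}E_0$. Moreover,

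$$1-\rho\le\frac{\ln(1/\beta)}p\le\frac{C_\delta}m.$$

Finally, $A_q\in\mathcal A(2,1/6)$ and $h(A_q)\le3$. The assertion about the GBK method follows from (3.3) and Property 2. □

## 5 Conclusions

For well-conditioned matrices with independent unit rows and a bounded number of neighbors per row, the order $m$ in Chen and Huang's bound can be lowered only when $\|AA^T-I\|_F^2=o(m)$. On this class, the worst-case number of iterations needed to halve the maximum residual has exact order $h(A)+\log m$ for the GBK method. The same holds for the FDBK method when $\|A\|_2$ is at most a constant less than $\sqrt2$. Above $\sqrt2$, avoiding the pseudoinverse can cost a factor of order $m/\log m$, even though only three rows are non-orthogonal.

The dependence on $m$ comes from the selection rule. With $\tau_k=[m]$, the update (1.4) gives $E_{k+1}\le(1-\lambda/\Lambda)E_k$ throughout the class.

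These results count iterations for the worst right-hand side, and they do not describe random right-hand sides or dependent rows. Two gaps remain. The squared-error count is determined only up to the logarithmic factor in Property 2. When $h(A)=o(m)$ and $\|A\|_2$ is close to or above $\sqrt2$, our bounds for the FDBK method need not match for an individual matrix.
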